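# A short proof, and a correction, of the large-sample theory for nested case-control studies that sample only some of the events

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nested case-control (NCC) study, cost may force the investigator to take only a fraction of the events as cases. For this design, Zhou, Wang, Zheng and Cai (2021) introduced inverse probability weighted (IPW) estimators. They asserted that the estimators are asymptotically normal and that a perturbation method recovers their variance. We give a short, self-contained treatment of both assertions. Normality follows from one telescoping identity, with no pairwise inclusion probabilities. The perturbed statistic is, to first order, a sum of independent terms, one per subject, and its variance follows from five elementary moments. The calculation shows that the second assertion is not true in its stated generality. It holds for the Cox model parameters, but one covariance is lost when censoring weights are estimated. We give the exact limit, a counterexample, and a modified perturbation for which the assertion holds for all the estimators considered.

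**Keywords:** inverse probability weighting, martingale, nested case-control, perturbation, time-dependent accuracy measure

## 1 Introduction

New biomarkers are often too expensive to measure on a whole cohort. An NCC study measures them on the cases and on a few controls drawn from the risk set of each case. Samuelsen (1997) weighted each control by the inverse of its probability of ever being drawn, and obtained the variance from the pairwise covariances of the sampling indicators. Cai and Zheng (2012) extended IPW estimation to accuracy measures, using limit theorems for weakly dependent variables. Cai and Zheng (2013) estimated the variance by perturbing the sampling indicators.

Zhou, Wang, Zheng and Cai (2021), henceforth ZWZC, allow the cases to be a random subset of the events. Their main result, in their Sections 2.4–2.5 and Appendix B, has two parts. First, the IPW estimators are asymptotically normal with a variance $\mathcal V_1+\mathcal V_2+\mathcal V_3$, whose terms come from the cohort, the cases and the controls. Second, the perturbation variance converges to this sum. Their argument imports linear expansions from Zhou et al. (2015) and computes pairwise covariances of the weights. It then refers the case and control terms to two separate earlier resampling analyses. We refer throughout to the arXiv version, and have not examined the proofs in the journal version (Zhou et al., 2022).

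In this manuscript, three observations replace that chain of arguments.

1. Once we know who is an event and who is a case, the cohort consists of three independent i.i.d. samples. Case sampling therefore needs only the classical central limit theorem.
2. The indicator of never being drawn as a control is a product over the cases. Telescoping it gives a martingale. Martingales were used for the related coupon collector's problem by Sen (1979).
3. When the perturbation is grouped by subject, its terms are independent, and cases and controls can be handled in one calculation.

We also prove the linear expansions, so no result about NCC sampling is assumed.

The first part of the result is proved as asserted, under explicit regularity conditions; ZWZC list none. The second part cannot be proved as asserted, because it is false for some of the estimators. We determine exactly when it holds, and the same proof shows that a modified perturbation is valid for all of them.

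Section 2 states the results, Section 3 concerns Samuelsen's weight, and Section 4 gives the counterexample. Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Model Specification and Estimation

### 2.1 Notation

The records $D_j=(T_j,\delta_j,Z_j,M_j)$, $j=1,\dots,N$, are i.i.d. with law $P$. Here $T=\min(T^\dagger,C)$ is the follow-up time, $\delta=I(T^\dagger\le C)$ satisfies $0<E\delta<1$, $Z$ holds the markers, and $M$ holds any matching variables. We write $f_j=f(D_j)$ and $Pf=Ef(D)$.

The cases are a simple random sample of the events, with size determined by the number of events. The sampling fraction $\pi_1$ tends in probability to $\pi\in(0,1]$, and $V_{1j}$ indicates that subject $j$ is a case. **The indices $i$ and $k$ always run over cases.**

For a record $x$, let $R(x)$ be the set of records with $T\ge T(x)$ and $|M-M(x)|\le a_0$ componentwise. The risk set of case $i$ is $R_i=\{j\ne i:D_j\in R(D_i)\}$, of size $n_i$. Its controls $\mathcal S_i$ are a simple random sample of fixed size $m$ from $R_i$, drawn independently for different cases. Put

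$$
V_{ij}=I(j\in\mathcal S_i),\qquad a_{ij}=\frac m{n_i}I(j\in R_i),
$$
$$
V_{0j}=1-\prod_i(1-V_{ij}),\qquad \hat q_j=1-\hat p_j=\prod_i(1-a_{ij}).
$$

The symbols $V_{0j}$ and $V_{1j}$ are reserved for the control and case indicators. Let $\mathcal D$ be the $\sigma$-field generated by the cohort and the choice of cases, and let $\mathcal F$ also include the choice of controls. Then $\hat p_j=E(V_{0j}\mid\mathcal D)$. The population versions of $n_i/N$, $\sum_ia_{ij}$ and $\hat p_j$ are

$$
r(x)=P\{R(x)\},\qquad \Lambda(x)=m\pi E\left[\frac{\delta I\{x\in R(D)\}}{r(D)}\right],\qquad p(x)=1-e^{-\Lambda(x)}.
$$

**Condition 1.** For some $\varepsilon_0>0$, almost surely $r(D)\ge\varepsilon_0$ when $\delta=1$ and $p(D)\ge\varepsilon_0$ when $\delta=0$.

Some positivity of this kind is unavoidable. López-Nieto-Veitch et al. (2026) document the bias that arises when part of the cohort cannot be sampled.

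### 2.2 IPW estimation

The weight of ZWZC and the corresponding weighted average are

$$
\hat w_j=\frac{\delta_jV_{1j}}{\pi_1}+\frac{(1-\delta_j)V_{0j}}{\hat p_j},\qquad Q\varphi=\frac1N\sum_j\hat w_j\varphi_j .
$$

Fix a time $t_0$, and put $Y=I(T\le t_0)$ and $X=(1,Z^{\mathsf T})^{\mathsf T}$. The risk at $t_0$ is modelled as $g(\gamma^{\mathsf T}X)$ with $\gamma=(\alpha,\beta^{\mathsf T})^{\mathsf T}$. The censoring weight is $\hat\omega=\delta Y/\hat G(T)+(1-Y)/\hat G(t_0)$, where $\hat G$ is the full-cohort Kaplan–Meier estimator of $G(t)=P(C\ge t)$. Replacing $\hat G$ by $G$ gives $\omega$.

**Cox model.** Let $\hat S(t,\beta)=Q\{I(T\ge t)e^{\beta^{\mathsf T}Z}\}$ and $\hat\mu=\partial_\beta\log\hat S$. Then $\hat\beta$ solves $Q[\delta\{Z-\hat\mu(T,\beta)\}]=0$, and $\hat\alpha=\log Q\{\delta Y/\hat S(T,\hat\beta)\}$. The link is $g(s)=1-\exp(-e^s)$.

**Time-dependent generalized linear model (GLM).** Here $\hat\gamma$ solves $Q[\hat\omega X\{Y-g(\gamma^{\mathsf T}X)\}]=0$.

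**Accuracy parameters.** The true positive rate at a cut-off $c$ is estimated by $Q[\hat\omega YI\{g(\hat\gamma^{\mathsf T}X)>c\}]/Q(\hat\omega Y)$. The false positive rate and the two predictive values are the analogous ratios. The area under the ROC curve (AUC) is estimated by the proportion of pairs with $Y_j=1$ and $Y_l=0$ for which $\hat\gamma^{\mathsf T}X_j>\hat\gamma^{\mathsf T}X_l$, each pair having weight $\hat w_j\hat\omega_j\hat w_l\hat\omega_l$.

### 2.3 Asymptotic variance of IPW estimators

Let $\hat\theta$ be a scalar estimator with population value $\bar\theta$; vectors are handled through linear combinations. The general form used by ZWZC is

$$
\sqrt N(\hat\theta-\bar\theta)=N^{-1/2}\sum_j(\hat w_jf_j+h_j)+o_p(1), \tag{1}
$$

where $f$ and $h$ have mean zero and finite variance. In their equation (B.1), $\mathcal C_2=f$ and $\mathcal C_1=f+h$. The function $h$ comes from estimating $G$. Proposition 1 below verifies (1) for the estimators of Section 2.2.

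**Theorem 1.** *Under Condition 1 and (1), $\sqrt N(\hat\theta-\bar\theta)$ converges in law to $N(0,\sigma^2)$, where $\sigma^2=\mathcal V_1+\mathcal V_2+\mathcal V_3$ and*

$$
\mathcal V_1=E(f+h)^2,\qquad \mathcal V_2=\frac{1-\pi}{\pi}P(\delta=1)\operatorname{Var}(f\mid\delta=1),
$$
$$
\mathcal V_3=E\Big\{(1-\delta)f^2\frac{1-p}{p}\Big\}-m\pi E(\delta\eta^2),\qquad 
\eta(x)=E\Big\{(1-\delta)f\frac{1-p}p\,\Big|\,D\in R(x)\Big\}.
$$

These are the terms (B.3)–(B.5) of ZWZC in closed form, with their covariances summed over pairs of subjects.

### 2.4 Variance estimation via perturbation

Let $I_{jl}$, $1\le j,l\le N$, be i.i.d. with mean 1 and variance 1, independent of $\mathcal F$, and put $\xi_l=I_{ll}-1$. The perturbed estimator $\hat\theta^*$ gives subject $j$ the weight $I_{jj}$ in $\hat G$, and replaces $\hat w_j$ by

$$
\hat w_j^*=\frac{\delta_jV_{1j}I_{jj}}{\pi_1^*}+\frac{(1-\delta_j)V_{0j}^*}{p_j^*},\qquad 
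\pi_1^*=\frac{\sum_lV_{1l}I_{ll}}{\sum_l\delta_lI_{ll}},\qquad 
p_j^*=1-\prod_{i:\,j\in R_i}\Big(1-\frac{m+\sum_l\zeta_{il}}{n_i}\Big).
$$

We treat two choices of $V_{0l}^*$ and $\zeta_{il}$ together.

- **Scheme I (ZWZC):** $V_{0l}^*=1-\prod_i(1-V_{il}I_{il})$ and $\zeta_{il}=V_{il}(I_{il}-1)$.
- **Scheme II (modified):** $V_{0l}^*=V_{0l}I_{ll}$ and $\zeta_{il}=(V_{il}-a_{il})\xi_l$.

Scheme II uses one multiplier per subject. It treats $m/n_i$ as an estimated sampling fraction, as ZWZC already do with $\pi_1$. The idea that estimated fractions reproduce a finite-population variance is known from stratified sampling (Breslow and Wellner, 2007).

The perturbed general form, equation (B.6) of ZWZC, is

$$
\sqrt N(\hat\theta^*-\hat\theta)=N^{-1/2}\sum_j\{(\hat w_j^*-\hat w_j)f_j+\xi_jh_j\}+o_p(1). \tag{2}
$$

**Theorem 2.** *Under Condition 1 and (2), $\sqrt N(\hat\theta^*-\hat\theta)=L+o_p(1)$, where $E(L\mid\mathcal F)=0$ and, in probability,*

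$$
\operatorname{Var}(L\mid\mathcal F)\to\sigma_*^2=\begin{cases}\sigma^2-2E\{(1-\delta)fh\}&\text{under Scheme I},\\ \sigma^2&\text{under Scheme II}.\end{cases}
$$

*Moreover, the law of $\sqrt N(\hat\theta^*-\hat\theta)$ given the observed data converges weakly, in probability, to $N(0,\sigma_*^2)$.*

**Remark 1.** Scheme I is therefore valid if and only if $E\{(1-\delta)fh\}=0$. In that scheme, the multiplier $I_{jj}$ of a non-event enters $\hat G$ but not its sampling weight, so the covariance between the two is lost. The argument of ZWZC adds the variances of three terms $W_1,W_2,W_3$, although $W_1$ and $W_3$ share these multipliers.

**Remark 2.** As in ZWZC, the variance is that of the leading term. The exact conditional variance need not exist, since the perturbed denominators can be near zero. Convergence of the conditional law justifies percentile intervals and quantile-based standard errors whenever $\sigma_*^2=\sigma^2>0$.

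The next condition is used only to verify (1) and (2).

**Condition 2.**

(a) $Z$ is bounded, and $g$ is twice continuously differentiable with $g'>0$.

(b) $C$ is independent of $(T^\dagger,Z)$. For some $\tau>t_0$, $T\le\tau$ and $P(T=\tau)>0$. Also $E(\delta Y)>0$, and $T$ has no atoms in $[0,t_0]$.

(c) The population estimating equation has a root with nonsingular derivative. Roots are sought in a fixed closed ball containing it in the interior.

(d) For an accuracy parameter, $\bar\gamma^{\mathsf T}X$ has no atoms. The population numerator and denominator are differentiable in $\gamma$ at $\bar\gamma$, and the denominator is positive.

**Proposition 1.** *Under Conditions 1 and 2, every estimator in Section 2.2 satisfies (1) and (2), under both schemes, with bounded $f$ and $h$. For the Cox parameters, $h=0$.*

Appendix C also covers a proportional hazards model for the censoring time.

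## 3 Comparison with Samuelsen's Weight

Samuelsen's weight is $\breve w_j=V_{1j}+(1-V_{1j})V_{0j}/\hat p_j$, with $0/0=0$. ZWZC argue informally, from the variances of the weights, that it is less efficient because $\hat p_j$ is small for early events. The following statement about the weighted sums makes that argument precise.

**Proposition 2.** *Assume Condition 1, $\pi<1$, and $p(D)>0$ almost surely. If $f$ is bounded and $E(\delta f^2/p)=\infty$, then $\operatorname{Var}(N^{-1/2}\sum_j\breve w_jf_j\mid\mathcal D)\to\infty$ in probability.*

With $\hat w_j$, the asymptotic variance is finite by Theorem 1. The divergence condition is mild. Writing $F_1(t)=P(\delta=1,T\le t)$, we have $p(D)\le mF_1(T)/\varepsilon_0$, and $\int dF_1/F_1=\infty$ when $F_1$ is continuous. The condition then holds whenever $E(f^2\mid\delta=1,T=t)$ stays away from zero at the earliest event times. We do not claim an ordering of the two weights for every $f$.

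## 4 An Example

Let $T^\dagger$ and $E_0$ be standard exponential, and let $Z$ be uniform on $[-1,1]$, all independent. Take $C=\min(1/2+E_0,2)$, $t_0=1$, no matching, and any $m$ and $\pi$. Let $\theta$ be the intercept of the logistic GLM. Condition 1 holds because $r\ge P(T=2)>0$ and non-events have $p\ge1-e^{-m\pi/2}$. Conditions 2(a)–(c) also hold.

Write $F(s)=1-e^{-s}$, $\rho=F(1)$ and $y(s)=P(T\ge s)$. By (C.3),

$$
f=\frac{\omega(Y-\rho)}{\rho(1-\rho)},\qquad\text{so that}\qquad E\{fI(T\ge s)\}=-\frac{F(s)}\rho\quad(s\le1).
$$

A non-event with $T\le1$ has $f=0$. A subject with $T>1$ has $f=-1/\{(1-\rho)G(1)\}$ and, by (C.2)–(C.3), $h=\rho^{-1}\int_{1/2}^1F(s)/y(s)\,ds$. Under Scheme I, therefore,

$$
\sigma_*^2-\sigma^2=\frac{2P(\delta=0,T>1)}{\rho(1-\rho)G(1)}\int_{1/2}^1(1-e^{-s})e^{2s-1/2}\,ds>0 .
$$

Here $G(1)=e^{-1/2}$ and $P(\delta=0,T>1)=(e^{-3/2}+e^{-7/2})/2$, so the excess is about $1.38$. Variance is lower semicontinuous under weak convergence. Hence the exact conditional variance of $\sqrt N(\hat\theta^*-\hat\theta)$ cannot tend to $\sigma^2$ either.

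## 5 Discussion

The dependence among controls enters both theorems through one quantity, the risk-set average $\eta$. It arises from centring a simple random sample in Theorem 1, and from differentiating $p_j^*$ in Theorem 2. This is why perturbing the sampling probabilities recovers the negative term in $\mathcal V_3$.

Condition 1 excludes designs in which risk sets or control probabilities become vanishingly small. Proposition 1 assumes bounded markers and a fixed cut-off, although the two theorems need only (1) and (2) with square-integrable $f$ and $h$. We have not studied the finite-sample behaviour of Scheme II.

## Appendices

Besides Hoeffding's inequality and Lindeberg's theorem, Appendices A and B use three general results.

- **Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $H$ is a function of independent variables and $H^{(k)}$ results from redrawing the $k$th, then $\operatorname{Var}H\le\frac12\sum_kE(H-H^{(k)})^2$.
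- **Martingale central limit theorem** (Hall and Heyde, 1980, Section 3.2). If the entries of a martingale difference array are bounded by constants tending to zero, and the summed conditional variances tend in probability to a constant $v$, then the row sums converge in law to $N(0,v)$.
- **Nemirovski's inequality** (Dümbgen et al., 2010). Independent centred vectors $x_l$ in $\mathbb R^N$, $N\ge3$, satisfy $E\|\sum_lx_l\|_\infty^2\le2e\log N\sum_lE\|x_l\|_\infty^2$.

Limits of random quantities are in probability. Conditional limit theorems are applied along almost surely convergent subsequences. The letter $K$ denotes a constant that may change from line to line.

### A Asymptotic variance of the weighted sums

#### A.1 Laws of large numbers

Call $(\delta_j,V_{1j})_{j\le N}$ the *labels*. Given the labels, the records are independent with laws $P(\cdot\mid\delta_j)$. Thus the cases, the other events and the non-events form three independent i.i.d. samples.

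Apply Hoeffding's inequality given the labels and one record, and take a union bound over that record. This gives, in turn,

$$
\max_i|n_i/N-r(D_i)|\to0,\qquad \max_j\Big|\sum_ia_{ij}-\Lambda(D_j)\Big|\to0 .
$$

Since $\log\hat q_j=-\sum_ia_{ij}+O_p(1/N)$ uniformly, $\max_j|\hat p_j-p(D_j)|\to0$.

We may therefore work on a $\mathcal D$-measurable event, of probability tending to one, on which there are at least $N/K$ cases, every $n_i\ge\varepsilon_0N/2$, and $\hat p_j\ge\varepsilon_0/2$ for every non-event. There $a_{ij}\le K/N$. Consequently $J_j=\sum_iV_{ij}$, a sum of independent indicators given $\mathcal D$, has bounded conditional moments of every order.

Let $b_j=f_j/\hat p_j$ for non-events and $b_j=0$ for events, and put $\eta_i=n_i^{-1}\sum_{j\in R_i}b_j\hat q_j$. For bounded $f$, the same union bound gives $\max_i|\eta_i-\eta(D_i)|\to0$. Hence

$$
\mathcal V_{3N}:=\frac1N\Big(\sum_jb_j^2\hat p_j\hat q_j-m\sum_i\eta_i^2\Big)\to\mathcal V_3 . \tag{A.1}
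$$

#### A.2 Sampling of the controls

**Lemma 1.** *(i) $\operatorname{Var}(\sum_jb_jV_{0j}\mid\mathcal D)\le\sum_jb_j^2$, and this holds for arbitrary $\mathcal D$-measurable coefficients in place of the $b_j$. (ii) Given $\mathcal D$, the law of $N^{-1/2}\sum_jb_j(V_{0j}-\hat p_j)$ converges to $N(0,\mathcal V_3)$.*

*Proof.* Condition on $\mathcal D$, and order the cases arbitrarily. Telescoping the difference of two products gives

$$
b_j(V_{0j}-\hat p_j)=\sum_ic_{ij}(V_{ij}-a_{ij}),\qquad c_{ij}=b_j\prod_{k<i}(1-V_{kj})\prod_{k>i}(1-a_{kj}). \tag{A.2}
$$

The coefficient $c_{ij}$ depends only on earlier samples, so the terms are martingale differences. Taking variances in (A.2),

$$
\sum_ia_{ij}(1-a_{ij})Ec_{ij}^2=b_j^2\hat p_j\hat q_j . \tag{A.3}
$$

Now sum (A.2) over $j$. The $i$th martingale difference becomes $\sum_{j\in\mathcal S_i}c_{ij}-m\bar c_i$, where $\bar c_i$ is the mean of the $c_{ij}$ over $R_i$. This is a centred simple random sample total, so its variance given the earlier samples is

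$$
v_i=\frac{n_i}{n_i-1}\Big\{\sum_ja_{ij}(1-a_{ij})c_{ij}^2-m\Big(1-\frac m{n_i}\Big)\bar c_i^{\,2}\Big\}.
$$

Dropping the negative term and using (A.3) proves (i).

For (ii), first let $f$ be bounded, so that the martingale differences are bounded. Redrawing one sample $\mathcal S_k$ changes $c_{ij}$ for at most $2m$ values of $j$. It therefore changes each $\bar c_i$, and also $N^{-1}\sum_iv_i$, by $O(1/N)$. By Efron–Stein, these quantities have variance $O(1/N)$.

Since $E\bar c_i=\eta_i/(1-m/n_i)$, it follows that $E\bar c_i^{\,2}=\eta_i^2+O(1/N)$. With (A.3), this gives $N^{-1}\sum_iv_i=\mathcal V_{3N}+o_p(1)$. The martingale central limit theorem and (A.1) prove (ii).

For square-integrable $f$, approximate in $L_2(P)$ by bounded functions. Part (i) controls the error, and $\mathcal V_3$ is continuous on $L_2(P)$ by Condition 1. ∎

#### A.3 Proof of Theorem 1

Put $z_j=h_j+(V_{1j}/\pi_1+1-\delta_j)f_j$. Because $\sum_jV_{1j}/\pi_1=\sum_j\delta_j$, the leading term in (1) equals $B_1+B_2+B_3$, where

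$$
B_1=N^{-1/2}\sum_jE(f+h\mid\delta=\delta_j),\qquad B_2=N^{-1/2}\sum_j\{z_j-E(z_j\mid\text{labels})\},
$$

and $B_3$ is the sum in Lemma 1(ii).

The term $B_1$ is asymptotically normal with variance $\operatorname{Var}E(f+h\mid\delta)$. Given the labels, $B_2$ consists of three independent i.i.d. sums. With $\operatorname{Var}_1$ denoting variance given $\delta=1$,

$$
\pi\operatorname{Var}_1(h+f/\pi)+(1-\pi)\operatorname{Var}_1h=\operatorname{Var}_1(f+h)+\frac{1-\pi}\pi\operatorname{Var}_1f .
$$

So $B_2$ is conditionally asymptotically normal with variance $E\operatorname{Var}(f+h\mid\delta)+\mathcal V_2$. In the characteristic function of $B_1+B_2+B_3$, condition first on $\mathcal D$ and then on the labels. The three Gaussian factors multiply, and their variances add to $\sigma^2$. ∎

### B Variance estimation via perturbation

#### B.1 Five moments

Put $u_l=V_{0l}^*-V_{0l}$. It equals $-V_{0l}\prod_{i:\,l\in\mathcal S_i}(1-I_{il})$ in Scheme I and $V_{0l}\xi_l$ in Scheme II. In both schemes, the vector $(\xi_l,u_l,(\zeta_{il})_i)$ uses only column $l$ of the multiplier array. Given $\mathcal F$, these vectors are therefore independent over $l$. They are centred, with the following second moments.

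| | Given $\mathcal F$, Scheme I | Given $\mathcal F$, Scheme II | Given $\mathcal D$ |
|---|---|---|---|
| $u_l^2$ | $V_{0l}$ | $V_{0l}$ | $\hat p_l$ |
| $u_l\zeta_{il}$ | $V_{il}\prod_{k\ne i}(1-V_{kl})$ | $V_{0l}(V_{il}-a_{il})$ | $a_{il}\hat q_l\{1+O(1/N)\}$ |
| $\zeta_{il}\zeta_{kl}$ | $I(i=k)V_{il}$ | $(V_{il}-a_{il})(V_{kl}-a_{kl})$ | $I(i=k)a_{il}\{1+O(1/N)\}$ |
| $\xi_l\zeta_{il}$ | $0$ | $V_{il}-a_{il}$ | $0$ |
| $\xi_lu_l$ | $0$ | $V_{0l}$ | $\chi\hat p_l$ |

Here $\chi=0$ in Scheme I and $\chi=1$ in Scheme II. The zeros under Scheme I hold because no subject is its own control. By Minkowski's inequality, for $\mathcal F$-measurable $x_i$,

$$
E\Big\{\Big(\sum_i|x_i\zeta_{il}|\Big)^2\,\Big|\,\mathcal F\Big\}\le\Big\{\sum_i|x_i|(V_{il}+a_{il})\Big\}^2 . \tag{B.1}
$$

In particular, $\kappa_l=\sum_i|\zeta_{il}|$ satisfies $E(\kappa_l^2\mid\mathcal F)\le(J_l+K)^2$.

The squares of $\xi_l$, $u_l$ and $\kappa_l$ are uniformly integrable given $\mathcal D$. Indeed, for each value of $J_l$, these variables are dominated by one with a fixed law and second moment at most $K(J_l+1)^2$, and $J_l$ has a bounded fourth moment.

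#### B.2 One term per subject

Let $\bar f$ be the mean of $f$ over the cases, and put

$$
s_l=h_l+\delta_l\bar f+\frac{V_{1l}(f_l-\bar f)}{\pi_1},\qquad L_l=s_l\xi_l+b_lu_l-\sum_i\eta_i\zeta_{il},\qquad L=N^{-1/2}\sum_lL_l .
$$

**Lemma 2.** *The right side of (2) is $L+o_p(1)$.*

*Proof.* For the events, the definition of $\pi_1^*$ gives the identity

$$
\sum_j\delta_j(\hat w_j^*-\hat w_j)f_j=\bar f\sum_j\delta_j\xi_j+\frac1{\pi_1^*}\sum_jV_{1j}(f_j-\bar f)\xi_j .
$$

Since $\pi_1^*-\pi_1=O_p(N^{-1/2})$, replacing $\pi_1^*$ by $\pi_1$ costs $O_p(1)$. Adding $\sum_j\xi_jh_j$ gives $\sum_ls_l\xi_l$.

For the non-events, put $e_i=n_i^{-1}\sum_l\zeta_{il}$ and

$$
\Delta_j=\sum_{i:\,j\in R_i}e_i=\sum_l\Delta_{jl},\qquad \Delta_{jl}=\sum_{i:\,j\in R_i}\frac{\zeta_{il}}{n_i},\qquad |\Delta_{jl}|\le\frac{K\kappa_l}N .
$$

Independence of the columns gives $E(\Delta_j^2\mid\mathcal D)\le K/N$ and $\sum_ie_i^2=O_p(1/N)$. Nemirovski's inequality gives $\max_j\Delta_j^2=O_p(\log N/N)$. Expanding logarithms, $\log\{(1-p_j^*)/\hat q_j\}=-\Delta_j+O_p(1/N)$ uniformly in $j$. Hence, uniformly over non-events,

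$$
\frac1{p_j^*}=\frac1{\hat p_j}-\frac{\hat q_j\Delta_j}{\hat p_j^2}+O_p\Big(\frac{\log N}N\Big). \tag{B.2}
$$

Write $V_{0j}^*=\hat p_j+u_j+(V_{0j}-\hat p_j)$, and let $d_j=b_j\hat q_j/\hat p_j$, with $d_j=0$ for events. Then

$$
\begin{aligned}
\sum_j(1-\delta_j)(\hat w_j^*-\hat w_j)f_j={}&\sum_jb_ju_j-\sum_jb_j\hat q_j\Delta_j\\
&-\sum_jd_ju_j\Delta_j-\sum_jd_j(V_{0j}-\hat p_j)\Delta_j+O_p(\log N).
\end{aligned}
$$

The second sum on the right equals $\sum_l\sum_i\eta_i\zeta_{il}$. It remains to show that the third and fourth are $o_p(\sqrt N)$.

The third is $\sum_{j,l}d_ju_j\Delta_{jl}$. Given $\mathcal D$, its diagonal has mean absolute value at most $KN^{-1}\sum_j|d_j|$. Its off-diagonal terms are orthogonal unless they involve the same pair $\{j,l\}$, so their sum has second moment at most $KN^{-1}\sum_jd_j^2$. The third sum is thus $O_p(1)$.

The fourth is $\sum_l\sum_ix_i\zeta_{il}$, with $x_i=n_i^{-1}\sum_{j\in R_i}d_j(V_{0j}-\hat p_j)$. Lemma 1(i) gives $\sum_ix_i^2=O_p(1)$. Given $\mathcal F$, the fourth sum is centred. By (B.1) and Cauchy–Schwarz, its variance is at most $2m(\max_lJ_l+K)\sum_ix_i^2$. This is $O_p(\sqrt N)$ because $\sum_lJ_l^2=O_p(N)$, so the fourth sum is $O_p(N^{1/4})$. ∎

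#### B.3 Proof of Theorem 2

First let $f$ and $h$ be bounded. The last column of the table, together with $\sum_la_{il}=m$ and $\sum_la_{il}b_l\hat q_l=m\eta_i$, gives

$$
\sum_lE(L_l^2\mid\mathcal D)=\sum_l\big(s_l^2+b_l^2\hat p_l+2\chi s_lb_l\hat p_l\big)-2m\sum_i\eta_i^2+m\sum_i\eta_i^2+O(1).
$$

Here $b_l^2\hat p_l=b_l^2\hat p_l\hat q_l+(1-\delta_l)f_l^2$ and $s_lb_l\hat p_l=(1-\delta_l)f_lh_l$. The law of large numbers in the three samples of Appendix A.1 gives

$$
N^{-1}\sum_ls_l^2\to E\{\delta(f+h)^2\}+\mathcal V_2+E\{(1-\delta)h^2\}.
$$

Combining these with (A.1),

$$
E(L^2\mid\mathcal D)\to E\{\delta(f+h)^2\}+E\{(1-\delta)(f^2+2\chi fh+h^2)\}+\mathcal V_2+\mathcal V_3=\sigma_*^2 .
$$

Next, $\operatorname{Var}(L\mid\mathcal F)=N^{-1}\sum_lE(L_l^2\mid\mathcal F)$. The $l$th summand is at most $K(J_l+1)^2$, and it depends on the controls only through $(V_{il})_i$. Redrawing $\mathcal S_k$ affects at most $2m$ summands. The counts $J_l-V_{kl}$ are independent of both draws and have bounded moments. By Efron–Stein, $\operatorname{Var}(L\mid\mathcal F)$ has variance $O(1/N)$ given $\mathcal D$, so it also tends to $\sigma_*^2$.

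Given $\mathcal F$, the $L_l$ are independent and centred, with $|L_l|\le K(|\xi_l|+|u_l|+\kappa_l)$. Uniform integrability and Markov's inequality give Lindeberg's condition in probability. So the law of $L$ given $\mathcal F$ converges to $N(0,\sigma_*^2)$.

For square-integrable $f$ and $h$, both $\eta_i^2$ and $\bar f^2$ are at most $KN^{-1}\sum_jf_j^2$. The table then gives $E(L^2\mid\mathcal D)\le KN^{-1}\sum_j(f_j^2+h_j^2)$. Since $L$ is linear in $(f,h)$, both limits extend by approximation in $L_2(P)$.

Finally, apply Lemma 2. The estimators depend on $\mathcal F$ only through the observed data, so conditioning on either gives the same law. ∎

### C The general form for the Cox model and the time-dependent GLM

We prove Proposition 1 by one argument that serves for both the original and the perturbed estimators.

#### C.1 Regular measures

Call a class $\Phi$ of functions *admissible* if it is uniformly bounded and has a finite uniform entropy integral. We use the following standard facts, with the usual measurability conventions (van der Vaart and Wellner, 1996, Sections 2.2–2.6 and 2.10).

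- Admissible classes are Donsker, and their sums and products are admissible.
- Bounded VC classes and their closed symmetric convex hulls are admissible. So are bounded classes that are uniformly Lipschitz in a bounded Euclidean parameter. In particular, the functions of $T$, or of $\gamma^{\mathsf T}X$ with $\gamma$ arbitrary, whose supremum and variation are bounded by a constant form an admissible class.
- The expected supremum of a sub-Gaussian process is at most a constant times its entropy integral (Dudley's bound).

Call a sequence of random signed measures $Q$ *regular* if its total variation is $O_p(1)$ and $\nu=\sqrt N(Q-P)$ satisfies

$$
\sup_{\varphi\in\Phi}|\nu\varphi|=O_p(1),\qquad \sup_{\varphi\in\Phi,\ P\varphi^2\le\epsilon_N}|\nu\varphi|=o_p(1)
$$

for every admissible $\Phi$ and every $\epsilon_N\to0$.

**Lemma 3.** *The empirical measures with weights $1$, $I_{jj}$, $\hat w_j$ and $\hat w_j^*$ are regular.*

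*Proof.* For weight 1 this is the Donsker property. The other weights differ from 1 by sums of arrays $(z_j)$ of three kinds.

1. *Conditionally independent and centred, with uniformly integrable squares:* $\xi_j$, $V_{1j}\xi_j/\pi_1$ and $(1-\delta_j)u_j/\hat p_j$, given $\mathcal F$.
2. *Conditionally negatively associated, centred and bounded:* $\delta_j(V_{1j}/\pi_1-1)$ given the cohort, and $(1-\delta_j)(V_{0j}/\hat p_j-1)$ given $\mathcal D$.
3. *Products $z_j'z_j''$ with $z_j'^2$ uniformly integrable and $\sum_jz_j''^2=O_p(1)$:* $V_{1j}I_{jj}(1/\pi_1^*-1/\pi_1)$ and, by (B.2), $(1-\delta_j)V_{0j}^*(1/p_j^*-1/\hat p_j)$.

For the second kind, the indicators of a simple random sample are negatively associated. This property survives independent unions and increasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983). Its use for NCC sampling goes back to Cai and Zheng (2012).

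In all three kinds $N^{-1}\sum_j|z_j|=O_p(1)$. We must bound $N^{-1/2}\sum_jz_j\varphi_j$. Let $\|\varphi\|^2$ be the average of $z_j^2\varphi_j^2$, $\varphi_j^2$ or $z_j'^2\varphi_j^2$, respectively. Truncate $z_j^2$ or $z_j'^2$, and apply the uniform law of large numbers to $\varphi^2$. This shows that $\sup\|\varphi\|$ is $O_p(1)$ over $\Phi$ and $o_p(1)$ over $P\varphi^2\le\epsilon_N$.

Cauchy–Schwarz now settles the third kind. The first kind is sub-Gaussian for $\|\cdot\|$ after symmetrization. For the second, split $\varphi$ into its positive and negative parts and separate them by Cauchy–Schwarz. Negative association bounds each moment generating function by its value under independence, so Hoeffding's lemma makes this process sub-Gaussian too. Dudley's bound settles both kinds. ∎

#### C.2 A substitution rule

Let $(Q,Q')$ be any pair of regular measures, with processes $\nu$ and $\nu'$. Compute the estimators from $Q$, and $\hat G$ from $Q'$. Call a statistic *linear* if $\sqrt N$ times its error is $\nu f+\nu'h+o_p(1)$, with bounded nonrandom $f$ and $h$ that do not depend on the pair. Differentiable functions of linear statistics are linear.

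Suppose $P(\hat\varphi-\varphi)^2\to0$, and that $\hat\varphi$ lies in a fixed admissible class with probability arbitrarily close to one. Regularity gives

$$
\sqrt N(Q\hat\varphi-P\varphi)=\nu\varphi+\sqrt NP(\hat\varphi-\varphi)+o_p(1). \tag{C.1}
$$

This is uniform in an additional index when the hypotheses are.

#### C.3 The Cox model

Let $S$ and $\mu$ be the population versions of $\hat S$ and $\hat\mu$. By regularity, $\hat S$ and its $\beta$-derivatives converge uniformly, and $S$ is bounded away from zero on $[0,\tau]$. Thus $\hat\mu$ and $1/\hat S$ have variation $O_p(1)$ in $t$, and the estimating function and its derivative converge uniformly in $\beta$.

The limiting estimating function is the gradient of a concave function with nonsingular Hessian at $\bar\beta$. So a root exists with probability tending to one, and it is consistent. At $\bar\beta$, uniformly in $t$,

$$
\sqrt N\{\hat\mu(t)-\mu(t)\}=\frac{\nu[I(T\ge t)\{Z-\mu(t)\}e^{\bar\beta^{\mathsf T}Z}]}{S(t)}+o_p(1).
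$$

Apply (C.1) to $\hat\varphi=\delta\{Z-\hat\mu(T)\}$ and use Fubini's theorem. The estimating function at $\bar\beta$ is linear, and by Taylor expansion so is $\hat\beta$.

It follows that $1/\hat S(t,\hat\beta)$ is linear uniformly in $t$. By (C.1) and Fubini again, the Breslow estimator $Q\{\delta I(T\le t)/\hat S(T,\hat\beta)\}$ is linear uniformly in $t$. Hence $\hat\alpha$ is linear. The measure $Q'$ has not appeared, so $h=0$.

#### C.4 Censoring weights and the time-dependent GLM

Let $\Lambda_C=-\log G$ and $y(t)=P(T\ge t)$. Repeat the Breslow argument with $Q'$, with $1-\delta$ in place of $\delta$, and with no covariates. Uniformly in $t\le t_0$, the Nelson–Aalen estimator satisfies

$$
\sqrt N(\hat\Lambda_C-\Lambda_C)(t)=\nu'\psi_t+o_p(1),\qquad 
\psi_t=\frac{(1-\delta)I(T\le t)}{y(T)}-\int_0^{t\wedge T}\frac{d\Lambda_C}{y}. \tag{C.2}
$$

On $[0,t_0]$ its variation is $O_p(1)$. Its largest jump there is $o_p(N^{-1/2})$, by regularity and $P(T=t)=0$. Hence $\log\hat G=-\hat\Lambda_C+o_p(N^{-1/2})$ uniformly. Applying (C.1) to $\hat\omega\hat\varphi$ gives

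$$
\begin{gathered}
\sqrt N\{Q(\hat\omega\hat\varphi)-P(\omega\varphi)\}=\nu(\omega\varphi)+\nu'h_\varphi+\sqrt NP\{\omega(\hat\varphi-\varphi)\}+o_p(1),\\
h_\varphi=\int\omega(x)\varphi(x)\,\psi_{T(x)\wedge t_0}\,P(dx).
\end{gathered} \tag{C.3}
$$

Censoring may instead depend on the markers through a proportional hazards model satisfying Condition 2(c). Appendix C.3, with $1-\delta$ in place of $\delta$, then shows that $\log\hat G(t\mid Z)$ is uniformly linear. Only the form of the linear term in (C.3) changes.

For the GLM, existence and consistency of the root follow as for the Cox model. Apply (C.3) with $\hat\varphi=\varphi=X\{Y-g(\bar\gamma^{\mathsf T}X)\}$. A Taylor expansion shows that $\hat\gamma$ is linear, with $f=A^{-1}\omega\varphi$ and $h=A^{-1}h_\varphi$, where $A=P\{\omega XX^{\mathsf T}g'(\bar\gamma^{\mathsf T}X)\}$.

#### C.5 Accuracy parameters and conclusion

For the rates and predictive values, each numerator and denominator has the form $Q(\hat\omega\varphi_{\hat\gamma})$, where $\varphi_\gamma$ ranges over an admissible class of indicators. Condition 2(d) gives $P(\varphi_{\hat\gamma}-\varphi_{\bar\gamma})^2\to0$. It also makes $P(\omega\varphi_{\hat\gamma})$ a differentiable function of $\hat\gamma$. So (C.3) proves linearity under either model.

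For the AUC, the denominator is a product of two such terms. For the numerator, put

$$
H_\gamma(x,x')=Y(x)\{1-Y(x')\}I\{\gamma^{\mathsf T}X(x)>\gamma^{\mathsf T}X(x')\}.
$$

The numerator is $Q(\hat\omega\hat\varphi)$ with $\hat\varphi(x)=Q\{\hat\omega H_{\hat\gamma}(x,\cdot)\}$. This $\hat\varphi$ is $Y$ times a function of $\hat\gamma^{\mathsf T}X$ with variation $O_p(1)$, and it converges in $L_2(P)$. So (C.3) applies.

The remaining term $P(\omega\hat\varphi)$ equals $Q(\hat\omega\tilde\varphi)$, with $\tilde\varphi(x')=P\{\omega H_{\hat\gamma}(\cdot,x')\}$, and (C.3) applies again. What is left is the population numerator evaluated at $\hat\gamma$, which is linear by Condition 2(d).

All the estimators are unchanged when $Q$ or $Q'$ is multiplied by a positive constant. The regular pairs $((1+N^{-1/2})P,P)$ and $(P,(1+N^{-1/2})P)$ therefore return $\bar\theta$, which forces $Pf=Ph=0$. By Lemma 3, the weights $(\hat w_j,1)$ now give (1). Using the weights $(\hat w_j^*,I_{jj})$ and subtracting gives (2). ∎

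### D Proof of Proposition 2

Condition on $\mathcal D$. Put $x_j=(1-V_{1j})f_j\hat q_j/\hat p_j$, with $x_j=0$ if $\hat p_j=0$. Let $\bar x_i$ and $\sigma_i^2$ be the mean and variance of the $x_j$ over $R_i$.

The conditional expectation of $\sum_j\breve w_jf_j$ given $\mathcal S_i$ is a constant plus $(1-m/n_i)^{-1}\sum_{j\in\mathcal S_i}x_j$. After centring, these projections are orthogonal. Hence $\operatorname{Var}(\sum_j\breve w_jf_j\mid\mathcal D)\ge m\sum_i\sigma_i^2$.

Choose $\epsilon>0$ with $P(p<\epsilon)<\varepsilon_0/4$. With probability tending to one, at least half of each risk set has $p(D_j)\ge\epsilon$, and hence $|x_j|\le K$. Then $|\bar x_i|\le K+\sqrt2\sigma_i$, so the mean of $x_j^2$ over $R_i$ is at most $5\sigma_i^2+2K^2$. Since $\sum_ia_{ij}\ge\hat p_j$, for every $\epsilon'>0$,

$$
\frac{5m}N\sum_i\sigma_i^2+2mK^2\ge\frac1N\sum_j\hat p_jx_j^2\ge(1-\pi)E\Big\{\frac{\delta f^2(1-p)^2}{p}I(p\ge\epsilon')\Big\}-o_p(1).
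$$

Because $1-p\ge e^{-m/\varepsilon_0}$, the expectation diverges as $\epsilon'\downarrow0$. ∎

## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breslow, N. E. and Wellner, J. A. (2007). Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. *Scandinavian Journal of Statistics*, 34:86–102.

Cai, T. and Zheng, Y. (2012). Evaluating prognostic accuracy of biomarkers in nested case-control studies. *Biostatistics*, 13:89–100.

Cai, T. and Zheng, Y. (2013). Resampling procedures for making inference under nested case-control studies. *Journal of the American Statistical Association*, 108:1532–1544.

Dümbgen, L., van de Geer, S. A., Veraar, M. C., and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117:138–160.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

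Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11:286–295.

López-Nieto-Veitch, T., De Sabbata, R., Kim, R., Samuelsen, S. O., Støer, N. C., and Viallon, V. (2026). On the estimation of inclusion probabilities for weighted analyses of nested case control studies. arXiv:2601.04066.

Samuelsen, S. O. (1997). A pseudolikelihood approach to analysis of nested case-control studies. *Biometrika*, 84:379–394.

Sen, P. K. (1979). Invariance principles for the coupon collector's problem: a martingale approach. *Annals of Statistics*, 7:372–380.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhou, Q. M., Wang, X., Zheng, Y., and Cai, T. (2021). A new weighting method when not all the events are selected as cases in a nested case-control study. arXiv:2104.02665.

Zhou, Q. M., Wang, X., Zheng, Y., and Cai, T. (2022). New weighting methods when cases are only a subset of events in a nested case-control study. *Biometrical Journal*, 64.

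Zhou, Q. M., Zheng, Y., Chibnik, L. B., Karlson, E. W., and Cai, T. (2015). Assessing incremental value of biomarkers with multi-phase nested case-control studies. *Biometrics*, 71:1139–1149.
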